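# THE FIXED-FUNCTION REGRET OF GAUSSIAN PROCESS BANDITS IS DETERMINED BY THE PALEY–WIENER INTEGRAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax lower bounds for Gaussian process bandits use a different reward function for each horizon $T$. We determine the optimal regret when the function stays fixed. For stationary kernels on $[0,1]^d$ with a regular spectral density $S$, ranging from Matérn to squared exponential (SE) and Sinc, the optimal rate is, up to constants,
$$\sqrt{T\,(1+w_T^{-d})},\qquad w_T=\int_1^\infty \ln^+\!\Big(\frac{1}{T\,S(r)}\Big)\frac{dr}{r^2}.$$
For polynomial spectra this is the minimax rate. For faster spectra with $w_T<\infty$, it is a new rate strictly between $\sqrt T$ and the minimax rate. For example, $S(r)=e^{-r^\beta}$ with $0<\beta<1$ gives $\sqrt{T(\ln T)^{d/\beta-d}}$. When the integral diverges, the optimal regret is $(1+o(1))\,d\sigma\sqrt T$, where $\sigma$ is the noise level. At the same threshold, the optimal simple regret drops from at least $T^{-1/2}$ to nearly $T^{-1}$. No assumption is made on the maximizers of the reward.

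## 1 INTRODUCTION

In the frequentist Gaussian process (GP) bandit problem, a learner maximizes an unknown function of bounded norm in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. The minimax regret is now well understood. For the SE kernel on $[0,1]^d$, Anonymous (2027) proves the lower bound $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$, which is tight up to dimension-independent logarithmic factors. Such bounds are commonly read as describing how regret must grow as a learner spends longer on a hard objective.

That reading needs an extra step, because the hard functions depend on $T$ and tend to zero uniformly. One would like to glue them into a single function by placing each new bump on the flat top of the previous one. The construction of Anonymous (2027) shows why this can fail. Its bumps lie in a Paley–Wiener space, and its norm calculation uses the fact that such functions are determined by their values on any open set. They cannot have flat tops.

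We ask which regret is unavoidable when the function is fixed before the horizon grows. The answer depends on the kernel through one length $w_T$, the width of a compactly supported bump that the RKHS can hide in the noise. Minimax bounds can instead use bandlimited bumps, which for smooth kernels are much narrower.

**Table 1:** Cumulative regret on $[0,1]^d$. The last column is tight up to constants, and its last two entries include the exact constant. The SE minimax bound is from Anonymous (2027) and Ma & Scarlett (2026). The other minimax bounds follow from Corollary 4.3.

| Spectral tail | Minimax lower bound | Fixed-function rate (this work) |
|---|---|---|
| $r^{-2\nu-d}$ (Matérn) | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}$ |
| $e^{-\ln^2 r}$ | $\sqrt{Te^{d\sqrt{\ln T}}}$ | $\sqrt{Te^{d\sqrt{\ln T}}(\ln T)^{-d/2}}$ |
| $e^{-r^\beta}$, $0<\beta<1$ | $\sqrt{T(\ln T)^{d/\beta}}$ | $\sqrt{T(\ln T)^{d/\beta-d}}$ |
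| $e^{-r/\ln^\beta r}$, $\beta>1$ | $\sqrt{T(\ln T)^d(\ln\ln T)^{\beta d}}$ | $\sqrt{T(\ln\ln T)^{(\beta-1)d}}$ |
| $e^{-r/\ln^\beta r}$, $0\le\beta\le1$ | $\sqrt{T(\ln T)^d(\ln\ln T)^{\beta d}}$ | $d\sigma\sqrt T$ |
| $e^{-cr^2}$ (SE) | $\sqrt{T(\ln T/\ln\ln T)^d}$ | $d\sigma\sqrt T$ |

**Contributions**

- **One formula for the fixed-function rate.** We prove matching upper and lower bounds with no logarithmic gap. They reveal a continuum of rates that are neither parametric nor minimax.
- **A sharp threshold.** For regular kernels, regret $O(\sqrt T)$ on every function is possible exactly when the Paley–Wiener integral diverges. The same condition decides whether simple regret $O(T^{-1/2})$ is possible.
- **A method for arbitrary maxima.** Every maximizer of a smooth reward lies on a manifold along which the reward is flat to infinite order. We show that such a manifold can be learned at a nearly parametric rate.

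## 2 RELATED WORKS

**Minimax Bounds.** Scarlett et al. (2017) introduced lower bounds based on bandlimited bumps, and Cai & Scarlett (2021) used compactly supported bumps for Matérn kernels. The sharper SE bound is due to Iwazaki (2026) on the sphere, and to Anonymous (2027) and Ma & Scarlett (2026) on the cube. Ma & Scarlett also treat general kernels. For Matérn kernels their bounds match when $\nu<2$ and differ by $\sqrt{\ln T}$ otherwise.

**Beyond the Worst Case.** Our criterion, a common rate with a function-dependent constant, is the one used for Lipschitz bandits by Kleinberg et al. (2019). The closest kernel result is that of Shekhar & Javidi (2022), who give instance-dependent Matérn bounds for algorithms with a prescribed regret exponent over the class. Under a GP prior, regret close to $\sqrt T$ is known (Scarlett, 2018), most recently $O(\sqrt T\ln\ln T)$ for the SE kernel (Zheng, 2026). These Bayesian results use the geometry of typical sample paths and do not cover every RKHS function.

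**Borrowed Tools.** The logarithmic integral goes back to Paley & Wiener (1934). Lemma 5.1 uses the classical infinite convolution construction (Ingham, 1934), and Lemma 5.2 adapts an argument of Bang (1953). Lemma 5.3 adapts the desingularization argument of Wilkie (1996). Selecting the first closed hypothesis that fits the data follows Dembo & Peres (1994). Lemma 5.5 has the two-layer design of Liu et al. (2021), with an analysis modeled on MOSS (Audibert & Bubeck, 2009). Hessian-dependent sample allocation appears in Yu et al. (2023).

## 3 PROBLEM FORMULATION AND LOWER BOUND MACHINERY

### 3.1 Basic Problem Setup

Let $\mathcal X=[0,1]^d$, and let $k\not\equiv0$ be a real stationary kernel with integrable spectral density $\hat k$. Its RKHS $\mathcal H$ on $\mathbb R^d$ has norm $\|f\|^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$. The reward $f$ lies in $\mathcal B=\{\|f\|\le B\}$, whose restrictions form the usual RKHS ball on $\mathcal X$. Write $f^*=\max_{\mathcal X}f$.

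A query $x_t\in\mathcal X$ returns $y_t$, equal to $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. An algorithm specifies a policy and a recommendation $\hat x_T$ for each horizon $T$, and may know $k$, $B$ and $\sigma$. Its expected cumulative and simple regrets are
$$R_T(f)=\mathbb E\sum_{t\le T}(f^*-f(x_t)),\qquad r_T(f)=\mathbb E[f^*-f(\hat x_T)].$$
Recommending a uniformly chosen query gives $r_T=R_T/T$.

A positive sequence $\rho_T$ is **attainable** if some algorithm has $R_T(f)=O(\rho_T)$ for every $f\in\mathcal B$, with a constant that may depend on $f$. We call $\rho_T^*$ the **fixed-function rate** if the attainable sequences are exactly those with $\liminf_T\rho_T/\rho_T^*>0$. The same terms apply to $r_T$. Constants $c,C$ never depend on $T$.

### 3.2 Regular Kernels

For a continuous function $a:[1,\infty)\to(0,\infty)$, put
$$\omega(r)=\int_1^{\max(r,1)}\frac{a(s)}s\,ds,\qquad S(r)=e^{-2\omega(r)}.$$
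Thus $2a(r)$ is the local decay exponent of $S$.

**Definition 3.1.** The kernel is *regular* if it has one of three types.

- **(P) Polynomial:** $\hat k(\xi)\asymp S(|\xi|)$, with $d/2<\inf a\le\sup a<\infty$.
- **(I) Intermediate:** $\hat k(\xi)\asymp S(|\xi|)$, where $a$ is nondecreasing, $a(r)/r$ is nonincreasing, and $a(r)\ge c_0\ln r$ for some $c_0>0$.
- **(E) Exponential or faster:** $\int e^{c|\xi|}\hat k(\xi)\,d\xi<\infty$ for some $c>0$.

It suffices to check the conditions on $a$ for large $r$, since making $a$ constant on an initial interval changes $S$ by bounded factors. Type (E) includes the SE, rational quadratic and Sinc kernels.

For types (P) and (I) and $T\ge2$, define $\Lambda_T$ by $S(\Lambda_T)=1/T$, and set
$$w_T:=\int_1^\infty\ln^+\!\Big(\frac1{TS(r)}\Big)\frac{dr}{r^2}=2\int_{\Lambda_T}^\infty\frac{a(s)}{s^2}\,ds. \tag{1}$$
The equality follows from Tonelli's theorem. Either $w_T\to0$ or $w_T=\infty$ for all $T$. For type (E) we set $w_T=\infty$, which is the value of the integral for an exponential tail.

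### 3.3 Change of Measure and Category

The next two lemmas are standard in nature and are proved in Appendix E.

**Lemma 3.2 (Hidden Bump).** *Let $z_1,\dots,z_K$ maximize $f_0$. Suppose $\phi_i(z_i)=1$, $\sum_i|\phi_i|\le C_0$ on $\mathcal X$, and $K\ge4C_0$. If $0<\epsilon\le\sigma\sqrt{K/T}/(2C_0^2)$, every algorithm has $\max_i r_T(f_0+\epsilon\phi_i)\ge\epsilon/2$.*

**Lemma 3.3 (From Local to Fixed-Function Bounds).** *Fix an algorithm, a positive sequence $\rho_T^*$, and a nonempty set $\mathcal P\subset\mathcal B$. For $f_0\in\mathcal P$ and $\delta>0$, let*
$$L(f_0,\delta)=\liminf_{T\to\infty}\ \sup\{R_T(f)/\rho_T^*:\ f\in\mathcal P,\ \|f-f_0\|<\delta\}.$$

1. *If $L$ is always positive and $R_T(f)=O(\rho_T)$ for every $f\in\mathcal B$, then $\liminf_T\rho_T/\rho_T^*>0$.*
2. *If $L$ is always at least 1, some $f\in\mathcal B$ has $\limsup_T R_T(f)/\rho_T^*\ge1$.*

*Both statements also hold for $r_T$.*

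## 4 MAIN RESULTS: TIGHT FIXED-FUNCTION RATES

**Theorem 4.1 (Convergent Integral).** *Let $k$ be regular with $w_T<\infty$. The fixed-function rates of cumulative and simple regret are, respectively,*
$$\sqrt{T\,w_T^{-d}}\qquad\text{and}\qquad\sqrt{w_T^{-d}/T}.$$

**Theorem 4.2 (Divergent Integral).** *Let $k$ be regular with $w_T=\infty$. The fixed-function rate of cumulative regret is $\sqrt T$. Moreover:*

1. *One algorithm, which depends on neither $k$ nor $B$, has $\limsup_T R_T(f)/\sqrt T\le d\sigma$ for every $f\in\mathcal H$.*
2. *Every algorithm has $\limsup_T R_T(f)/\sqrt T\ge d\sigma$ for some $f\in\mathcal B$.*
3. *For simple regret, $T^{-1+\eta}$ is attainable for every $\eta>0$, and every attainable sequence is $\Omega(1/T)$.*

Together, the theorems give the cumulative rate $\rho_T^*=\sqrt{T(1+w_T^{-d})}$. Let $R_T^*$ denote the minimax cumulative regret over $\mathcal B$.

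**Corollary 4.3 (Comparison with Minimax Regret).** *For types (P) and (I), $R_T^*=\Omega(\sqrt{T\Lambda_T^d})$. For type (P), $R_T^*\asymp\rho_T^*$. For types (I) and (E), $R_T^*/\rho_T^*\to\infty$.*

## 5 PROOF OVERVIEW: PLATEAUS AND FLAT MAXIMA

This section states the five lemmas behind the theorems. They are proved in Appendices A–C and combined in Appendix D.

### 5.1 Plateaus of Width $w_T$

**Lemma 5.1 (Flat-Topped Bump).** *Suppose $w_T<\infty$, and put $u=e\sqrt d\,w_T$. There is $\phi\in\mathcal H$ with $0\le\phi\le1$ and $\|\phi\|^2\le CTw_T^d$ that equals 1 on $[-u,u]^d$ and vanishes outside $[-3u,3u]^d$.*

If a function is maximized on an open set, this bump can be hidden there in about $w_T^{-d}$ positions. The result is again maximized on an open set, so Lemma 3.3 applies.

### 5.2 Flat Maxima Have Width at Least $cw_T$

For type (I), define $\mu_j=\min\{r\ge1:a(r)\ge j\}$ and $M_j=\mu_1\cdots\mu_j$, with $M_0=1$. For type (E), take $M_j=j!$. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions that satisfy $|\partial^\alpha h|\le A^{|\alpha|+1}M_{|\alpha|}$ on each compact set, for some $A$. Appendix A.2 shows that $\mathcal H\subset C\{M\}$.

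**Lemma 5.2 (Quantitative Flatness).** *Let $k$ have type (I) and let $A\ge1$. Suppose that, for all $j\ge0$, $h^{(j)}(0)=0$ and $|h^{(j)}|\le A^{j+1}M_j$ on $[0,\ell]$. There is $c=c(A,c_0)>0$ such that, whenever $a(\Lambda_T)\ge1$,*
$$|h(x)|\le T^{-1/2}\qquad\text{for }0\le x\le\min(\ell,cw_T).$$

If $f^*-f$ vanishes to infinite order at a maximizer, a grid with $O(w_T^{-d})$ points therefore contains a good action. The main difficulty is a maximizer that is flat only along an unknown curved set.

### 5.3 Equations for the Flat Directions

The cube is a disjoint union of relatively open faces. We identify a face $F$ of dimension $m$ with $(0,1)^m$ by ordering its free coordinates. Let $\mathcal R_f$ be the ring of functions on $F$ that are polynomials with rational coefficients in the coordinates, the constant $f^*$, and $f|_F$ and its partial derivatives. Dimension zero is allowed throughout.

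**Lemma 5.3 (Flat Manifold).** *Let $f$ be smooth, with a maximizer $z\in F$. There are a splitting of coordinates $x=(u,v)\in\mathbb R^p\times\mathbb R^{m-p}$ and a map $G\in\mathcal R_f^p$ with the following properties.*

1. *$G(z)=0$ and $\partial_uG(z)$ is invertible.*
2. *If $\Gamma(v)=(u(v),v)$ parametrizes $\{G=0\}$ near $z=\Gamma(v_0)$, then $f^*-f\circ\Gamma$ vanishes to infinite order at $v_0$.*

The equations are nondegenerate, so their solution is stable under estimation error. They come from a countable list, so suitable equations can be found from data.

### 5.4 Learning the Manifold

Fix $\eta\in(0,1/4)$. A **chart** consists of:

- a face $F$ with a splitting $(u,v)\in\mathbb R^p\times\mathbb R^{m-p}$;
- a closed rational box $U\times V\subset F$;
- $p$ polynomials as in Section 5.3, involving derivatives of order at most some $q$;
- an integer $A\ge2$.

There are countably many charts. Substituting a function $g$ into the polynomials gives a map $G_g$. Put $s=\lceil(q+3)/\eta\rceil$. The **class** of the chart consists of all $g$ with $\|g\|_{W^{s,\infty}(\mathcal X)}\le A$ that satisfy two conditions.

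**(a)** On $U\times V$, $\|\partial_uG_g-I\|\le1/2$. For each $v\in V$, $G_g$ has a zero $\Gamma_g(v)$ in $U\times\{v\}$, which is then unique.

**(b)** There is $v_0\in V$ such that $g^*-g(\Gamma_g(v))\le T^{-1/2}$ for all integers $T\ge A$ and all $v\in V$ with $|v-v_0|<w_T/A$.

When $w_T=\infty$, condition (b) says that every $\Gamma_g(v)$ is a maximizer.

**Lemma 5.4 (Chart Identification).** *Let $k$ have type (I) or (E). There is a procedure using $n$ queries with the following property. Each $f\in\mathcal H$ belongs to the class of a chart such that, for all large $n$, with probability at least $1-n^{-3}$, the procedure returns this chart and a member $g$ of its class with*
$$\sup_V|\Gamma_g-\Gamma_f|+\|g-f\|_{C^2(\mathcal X)}\le n^{-1/2+2\eta}.$$
*The procedure depends on the kernel only through the sequence $(w_T)$.*

### 5.5 Searching Many Cells without Logarithmic Loss

**Lemma 5.5 (Cell Search).** *Suppose that on each of $K\le T$ known nonempty compact subsets of $\mathcal X$, the continuous function $f$ is within a known $\epsilon$ of a polynomial of degree at most $\ell$. Some policy has expected regret at most*
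$$C\big(T\epsilon+\sqrt{KT}+K\sqrt{\ln (2T)}\big)$$
*against the best point in these sets. The constant depends only on $d$, $\ell$, $\sigma$ and a bound on $\|f\|_\infty$.*

For type (P), the cells tile the cube. For type (I), they are small cubes placed along the learned manifold at spacing of order $w_T$.

## 6 DISCUSSION: COMPARISON AND SCOPE

**Why the Two Rates Differ.** A bandlimited bump can have width $1/\Lambda_T$, whereas a flat maximum has width of order at least $w_T$. For type (I), equation (1) gives $\Lambda_Tw_T\ge2a(\Lambda_T)$. The ratio of the widths is thus at least the decay exponent of the spectrum at the noise level, and it tends to infinity. For type (P), the ratio stays bounded.

**Nature of the Guarantees.** For types (I) and (E), the time at which the upper bounds take effect depends on $f$. This is unavoidable by Corollary 4.3. We claim neither computational efficiency nor a worst-case guarantee for those algorithms. Doubling removes the need to know $T$ and preserves the cumulative rates, though not the constant $d\sigma$.

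**What Is Not Covered.** The upper bounds are proved on the cube and use Definition 3.1. That definition omits irregular spectra and those decaying faster than every polynomial but more slowly than every $e^{-c\ln^2r}$. The lower bound in Theorem 4.1 uses none of the conditions on $a$ in (P) or (I).

## 7 CONCLUSION

For regular stationary kernels, the Paley–Wiener integral at noise level $1/T$ determines the optimal regret on a fixed function. The resulting rate equals the minimax rate only for polynomial spectra. It is strictly smaller for smoother kernels, and becomes $d\sigma\sqrt T$ exactly when the integral diverges.

## A PROOFS FOR PLATEAUS AND FLAT MAXIMA

### A.1 Proof of Lemma 5.1

Let $h(r)=\ln^+(1/(TS(r)))$, and define $r_j$ by $h(r_j)=j$ for $j\ge1$. Then
$$\sum_j r_j^{-1}=\int_1^\infty\lfloor h(r)\rfloor r^{-2}\,dr\le w_T.$$
Let $\chi$ be the law of $\sum_jU_j$, where the $U_j$ are independent and uniform on $[-e\sqrt d/r_j,\,e\sqrt d/r_j]^d$. It has a density supported in $[-u,u]^d$.

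If $|\xi|\ge r_j$, some coordinate of $\xi$ has modulus at least $r_j/\sqrt d$. The characteristic function of $U_j$ then has modulus at most $1/e$. Hence $|\hat\chi(\xi)|\le e^{-\lfloor h(|\xi|)\rfloor}$. Since $1/S\le Te^h$, we obtain $|\hat\chi|^2/S\le eT$.

The convolution $\phi=\mathbf 1_{[-2u,2u]^d}*\chi$ has the required values and support. Plancherel's theorem gives $\|\phi\|^2\le CT(4u)^d$. □

### A.2 The Class $C\{M\}$

By Cauchy–Schwarz, for $|\alpha|=j$,
$$\|\partial^\alpha f\|_\infty\le C\|f\|\Big(\int|\xi|^{2j}\hat k(\xi)\,d\xi\Big)^{1/2}. \tag{2}$$
For type (E), the right side is at most $C^{j+1}j!$, so $f$ is real analytic.

For type (I), $\#\{i\ge1:\mu_i\le s\}=\lfloor a(s)\rfloor$ for $s\ge1$. Therefore, for $r\ge1$,
$$\omega(r)-\ln r\ \le\ \sum_i\ln^+\frac r{\mu_i}=\int_1^r\frac{\lfloor a(s)\rfloor}s\,ds\ \le\ \omega(r). \tag{3}$$
In particular, $r^je^{-\omega(r)}\le M_j$, so the right side of (2) is at most $CM_{j+d}$. Also $\mu_j\le e^{j/c_0}$, which gives $M_{j+1}\le C^{j+1}M_j$. Thus $f\in C\{M\}$.

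For $j\ge a(1)$, the ratio $\mu_j/j=\mu_j/a(\mu_j)$ is nondecreasing. Changing finitely many $\mu_j$ therefore makes $M_j/j!$ log-convex without changing the class. The closure properties in Lemma E.1 thus hold for both types.

### A.3 Proof of Lemma 5.2

Write $\Lambda=\Lambda_T$ and $n=\lfloor a(\Lambda)\rfloor\ge1$, so that $\mu_i\le\Lambda$ exactly when $i\le n$. For $j\ge n$, (3) gives
$$\frac1{M_j}\prod_{i\le j}\max(\mu_i,\Lambda)\ge\frac{e^{\omega(\Lambda)}}\Lambda=\frac{\sqrt T}\Lambda.$$
For such $j$ we also have $\Lambda<\mu_{n+1}\le e^{2j/c_0}$. Set $A_1=A^2e^{2/c_0}$ and $\lambda_i=A_1\max(\mu_i,\Lambda)$. Then
$$\sqrt T\,|h^{(j)}|\le\lambda_1\cdots\lambda_j\qquad(j\ge n).$$
Define
$$b_i(x)=\frac{\sqrt T\,|h^{(i)}(x)|}{2^i\lambda_1\cdots\lambda_i},\qquad b(x)=\sup_{i\ge0}b_i(x).$$
Since $b_i\le2^{-i}$ for $i\ge n$, the function $b$ is continuous, and $b(0)=0$. If $b$ never reaches 1, the lemma holds. Otherwise, for $j\ge0$ let $x_j$ be the first point at which $b=2^{-j}$.

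At $x_j$, the supremum is attained by some $i\le\max(j,n-1)$. As $\lambda_1=\dots=\lambda_n$, this index satisfies $\lambda_{i+1}\le\lambda_{j+1}$. Across $[x_{j+1},x_j]$, the function $b_i$ increases by at least $2^{-j-1}$. Its Lipschitz constant there is at most $2\lambda_{i+1}\sup b_{i+1}\le2\lambda_{j+1}2^{-j}$. Hence $x_j-x_{j+1}\ge1/(4\lambda_{j+1})$. Summing over $j$,
$$x_0\ge\frac1{4A_1}\sum_{i\ge1}\frac1{\max(\mu_i,\Lambda)}=\frac1{4A_1}\int_\Lambda^\infty\frac{\lfloor a(s)\rfloor}{s^2}\,ds\ge\frac{w_T}{16A_1}.$$
On $[0,x_0]$ we have $\sqrt T|h|=b_0\le1$. □

## B PROOFS FOR LOCATING THE FLAT MANIFOLD

### B.1 Proof of Lemma 5.3

Choose $G_1,\dots,G_p\in\mathcal R_f$ that vanish at $z$ and have independent gradients there, with $p$ as large as possible. Order the coordinates so that $\partial_uG(z)$ is invertible, and put $J=\det\partial_uG$. For $H\in\mathcal R_f$, define
$$D_iH=J\,\partial_{v_i}H-\partial_uH\,\operatorname{adj}(\partial_uG)\,\partial_{v_i}G\ \in\mathcal R_f.$$
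Implicit differentiation gives
$$\partial_{v_i}(H\circ\Gamma)=(D_iH/J)\circ\Gamma. \tag{4}$$

Suppose $H(z)=0$. By maximality of $p$, $\nabla H(z)$ lies in the span of the $\nabla G_j(z)$. The left side of (4) then vanishes at $v_0$, so $D_iH(z)=0$.

We claim that, for each $l\ge1$, every $H\in\mathcal R_f$ with $H(z)=0$ satisfies $H\circ\Gamma=O(|v-v_0|^l)$. The case $l=1$ follows from smoothness. Applying the case $l$ to each $D_iH$ and integrating (4) gives the case $l+1$. Now take $H=f^*-f$. □

### B.2 Proof of Lemma 5.4

**Every $f\in\mathcal H$ lies in some class.** Apply Lemma 5.3, and multiply $G$ by a rational matrix close to $(\partial_uG(z))^{-1}$. Condition (a) then holds for a small rational box $U$ and a sufficiently smaller box $V$, with $z$ interior to $U\times V$.

By Appendix A.2 and Lemma E.1, $f^*-f\circ\Gamma$ belongs to $C\{M\}$ near $V$. For type (E), it is analytic and flat at $v_0$, so it vanishes on $V$. For type (I), apply Lemma 5.2 on each segment of $V$ issuing from $v_0$. The derivative bounds are uniform in the direction. In both cases, (b) and the norm bound hold for large $A$.

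**Stability.** Let $g,g'$ satisfy (a) and the norm bound for one chart. Since $U$ is convex, $|G_g(u,v)-G_g(u',v)|\ge|u-u'|/2$. Also $|g^*-g'^*|\le\|g-g'\|_\infty$. Together with Lemma E.2, these facts give
$$\sup_V|\Gamma_g-\Gamma_{g'}|\le2\sup_{U\times V}|G_g-G_{g'}|\le C\|g-g'\|_{C^{q+2}}\le C'\|g-g'\|_\infty^{1-\eta}. \tag{5}$$

**Each class is closed in the supremum norm.** A uniform limit retains the $W^{s,\infty}$ bound, and the convergence holds in $C^{q+2}$ by Lemma E.2. Condition (a) passes to the limit because $U$ is compact. For (b), take a convergent subsequence of the points $v_0$, and use (5) and the strict inequality on $|v-v_0|$.

**A pilot estimate.** Divide $\mathcal X$ into $\lceil n^{\eta/d}\rceil^d$ equal cubes. In each cube, use tensor interpolation of degree $\lceil d/\eta\rceil$ on an equally spaced grid. Divide the $n$ queries evenly among the nodes, and interpolate the sample means to obtain $\tilde f$.

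The bias is $O(1/n)$. With probability at least $1-n^{-3}$, the stochastic error is uniformly $O(\sqrt{n^{\eta-1}\ln n})$. On that event, for large $n$,
$$\|\tilde f-f\|_\infty\le\delta_n:=n^{-1/2+\eta}.$$

**Selection.** Enumerate the charts, and fix a dense sequence in each nonempty class. Return the first chart whose sequence contains some $g$ with $\|g-\tilde f\|_\infty<2\delta_n$, together with the first such $g$. If there is none, return anything.

Let $j_0$ be the first chart whose class contains $f$. The finitely many earlier classes are closed, so they have positive distance from $f$. For large $n$, on the event above, the procedure therefore returns $j_0$, and $\|g-f\|_\infty\le3\delta_n$. The conclusion follows from (5), since $\delta_n^{1-\eta}=o(n^{-1/2+2\eta})$. □

## C PROOF OF THE CELL SEARCH BOUND (LEMMA 5.5)

Let $D$ be the dimension of the polynomial space, and put $\epsilon'=(D+1)\epsilon$. In this appendix, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

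**One cell $Q$ with horizon $n$.** Set $J=\lceil\log_3n\rceil$ and $Q_J=Q$. Run phases $j=J,J-1,\dots,0$ as follows.

Take a basis of the polynomial space restricted to $Q_j$, and choose interpolation nodes in $Q_j$ that maximize the absolute value of its evaluation determinant. There are at most $D$ nodes. By Cramer's rule, their Lagrange functions are bounded by 1 on $Q_j$. Query each node $\lceil n3^{-j}\rceil$ times, and let $f_j$ interpolate the sample means. Then
$$\sup_{Q_j}|f_j-f|\le\epsilon'+\zeta_j,\qquad\|\zeta_j\|_p\le C_p3^{j/2}/\sqrt n,$$
where $\zeta_j$ is the sum of the absolute noise averages. With $\delta_j=2^j/\sqrt n$, set
$$Q_{j-1}=\{x\in Q_j:\ f_j(x)\ge\max_{Q_j}f_j-\max(\delta_j,4\epsilon')\}.$$
The phases contain at least $n$ queries in total. We analyze all phases but execute only the first $n$ queries.

Let $L_j=\max_{Q_j}f-\max_{Q_{j-1}}f$. This is zero unless $2(\epsilon'+\zeta_j)>\max(\delta_j,4\epsilon')$. In that case $\zeta_j>\epsilon'$ and $4\zeta_j>\delta_j$. A maximizer of $f_j$ is always retained, so
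$$L_j\le4\zeta_j\le(4\zeta_j)^6/\delta_j^5.$$
Thus $\|L_j\|_3\le C(27/32)^j/\sqrt n$, and $L=\sum_jL_j$ satisfies $\|L\|_3\le C/\sqrt n$.

At every point of $Q_{j-1}$, the value of $f$ is within $6\epsilon'+L+\delta_j+2\zeta_j$ of $\max_Qf$. Phase $j-1$ has at most $Cn3^{-j}$ queries, and the first phase has at most $D$. Apart from $6\epsilon'$ per query, the realized regret is therefore bounded by
$$C+nL+Cn\sum_j3^{-j}(\delta_j+2\zeta_j),$$
whose $L^3$ norm is at most $C\sqrt n$.

**An anytime learner.** In each cell, run this routine with horizons $1,2,4,\dots$, using a separate noise sequence for that cell. Let $Y_Q(s)$ be the sum of its first $s$ observations. By the previous bound and Doob's inequality, for each dyadic $n$ there is $Z_n\ge0$ with $\|Z_n\|_3\le C\sqrt n$ and
$$s\max_Qf-Y_Q(s)\le6\epsilon's+Z_n\qquad(s<2n). \tag{6}$$

**Combining the cells.** Put $b=\sqrt{T/K}$. Advance each learner once. Afterwards, advance the learner with the largest index $(Y_Q(s_Q)+b)/s_Q$, where $s_Q$ is its current number of queries.

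Let $f^\circ$ be the best value in the cells. By (6), the index of an optimal cell never falls below $f^\circ-\Xi$, where
$$\Xi=6\epsilon'+\sum_{n\text{ dyadic}}\frac{(Z_n-b)_+}n.$$
Since $(Z-b)_+\le\min(Z,Z^3/b^2)$,
$$\mathbb E\,\Xi\le6\epsilon'+C\sum_{n\text{ dyadic}}\min\big(n^{-1/2},n^{1/2}/b^2\big)\le6\epsilon'+C/b.$$
Now let $s_Q$ be the final count. Considering the last selection of $Q$ gives
$$Y_Q(s_Q-1)+b\ge(s_Q-1)(f^\circ-\Xi),$$
which also holds when $s_Q=1$. Sum over the cells, and bound each omitted observation by $\max_t|y_t|$. This yields
$$Tf^\circ-\mathbb E\sum_ty_t\le T\,\mathbb E\,\Xi+Kb+CK\sqrt{\ln(2T)}.\qquad\square$$

## D PROOFS OF THE MAIN RESULTS

If a prescribed step is infeasible, the algorithm acts arbitrarily. For each fixed $f$, this happens only for finitely many $T$ or on the failure event of Lemma 5.4.

### D.1 Proof of Theorem 4.1

By the identity $r_T=R_T/T$ from Section 3.1, it suffices to prove the lower bound for simple regret and the upper bound for cumulative regret.

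**Lower bound.** Let $\mathcal P$ consist of the functions of norm less than $B$ whose set of maximizers has nonempty interior. It contains zero. Fix $f_0\in\mathcal P$, a cube of its maximizers, and $\delta>0$.

For large $T$, this cube contains the disjoint supports of $K\asymp w_T^{-d}$ translates $\phi_i$ of the bump in Lemma 5.1. Take $\epsilon=c\sqrt{K/T}$, so that $\|\epsilon\phi_i\|\le Cc$. For small $c$, each $f_0+\epsilon\phi_i$ lies within $\delta$ of $f_0$ and has norm less than $B$. It is maximized on the plateau of $\phi_i$, so it lies in $\mathcal P$.

By Lemma 3.2, one of these functions has simple regret at least $\epsilon/2$. Lemma 3.3(1) completes the argument.

**Upper bound, type (P).** Here $w_T\asymp1/\Lambda$, where $\Lambda=\Lambda_T$. Split $f$ into its frequencies above and below $\Lambda$, and apply (2) with the integral restricted to each range.

Since $\inf a>d/2$, the high-frequency part is bounded by $C\sqrt{\Lambda^d/T}$. For an integer $\ell\ge\sup a$, the function $r^{2\ell}S(r)$ is nondecreasing. The derivatives of order $\ell$ of the low-frequency part are therefore bounded by $C\Lambda^\ell\sqrt{\Lambda^d/T}$.

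Tile $\mathcal X$ by $K=\lceil\Lambda\rceil^d$ equal cubes. By Taylor's theorem, Lemma 5.5 applies with $\epsilon=C\sqrt{K/T}$. As $\Lambda^{2\inf a}\le T$, we have $K\ln T=o(T)$. The regret is $O(\sqrt{KT})$, uniformly over $\mathcal B$.

**Upper bound, type (I).** Apply Lemma 5.4 with $n=\lfloor T^{0.49}\rfloor$ and $\eta=1/400$. These queries and the failure event cost $o(\sqrt T)$. On the success event, the returned chart is a fixed one and, for large $T$,
$$\sup_V|\Gamma_g-\Gamma_f|+\|g-f\|_{C^2}\le\varrho:=T^{-0.24}. \tag{7}$$

Choose $K=O(w_T^{-d})$ points of $V$ such that every point of $V$ is at distance less than $w_T/A$ from one of them. For each chosen $v$, take as a cell the intersection of $\mathcal X$ with the cube of half-side $T^{-1/5}$ centered at $\Gamma_g(v)$. By (7), this cell contains $\Gamma_f(v)$. By (b), some cell contains a point of value at least $f^*-T^{-1/2}$.

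On each cell, $f$ is within $O(T^{-3/5})$ of a quadratic. Also $K\le T^{o(1)}$, because $1/w_T\le C\Lambda_T$ and $\omega(r)\ge(c_0/2)\ln^2r$. Use Lemma 5.5 with $\epsilon=T^{-1/2}$ for the remaining rounds. The total regret is $O(\sqrt{KT})=O(\sqrt{Tw_T^{-d}})$. □

### D.2 Upper Bounds in Theorem 4.2

Let $v$ be the center of $V$, and put $z=\Gamma_f(v)$ and $x_0=\Gamma_g(v)$. Since $w_T=\infty$, $z$ is a maximizer. All derivatives below are taken within the open face $F$, so $\nabla f(z)=0$. Write $\Delta=f^*-f$.

**Simple regret.** Apply Lemma 5.4 with $n=T$ and recommend $x_0$. On the success event, $\Delta(x_0)\le C|x_0-z|^2\le CT^{-1+4\eta}$. The failure event contributes $O(T^{-3})$, and $\eta$ is arbitrary.

**Cumulative regret.** Use the pilot that gives (7), and condition on a successful outcome. Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $-\nabla^2g(x_0)$. Set $\kappa=T^{-0.03}$ and $h=T^{-1/6}$, and call $i$ *active* if $\lambda_i\ge\kappa$.

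For each active $i$, query both points $x_0\pm he_i$ exactly
$$n_i=\big\lceil\sigma\sqrt T/(2\lambda_ih^2)\big\rceil=o(T)$$
times. Let $\hat s_i$ be the resulting central difference estimate of $s_i=e_i\cdot\nabla f(x_0)$. Let $\hat u_i$ be $\hat s_i/\lambda_i$ clipped to $[-T^{-1/5},T^{-1/5}]$. In all remaining rounds, play
$$\hat x=x_0+\sum_{i\text{ active}}\hat u_ie_i.$$
For large $T$, all these points lie in $F$.

*Exploration cost.* We have $\Delta(x_0)=O(\varrho^2)$ and $\varrho^2=o(\kappa h^2)$. Hence
$$\Delta(x_0+he_i)+\Delta(x_0-he_i)=\lambda_ih^2+O(\varrho^2+\varrho h^2+h^4)=(1+o(1))\lambda_ih^2.$$
Each active direction costs $(1+o(1))\sigma\sqrt T/2$.

*Exploitation cost.* Let $z'$ be the projection of $z$ onto the affine space through $x_0$ spanned by the active directions. The vector $z'-z$ lies in the inactive span, so
$$\Delta(z')\le(\kappa+C\varrho)\varrho^2=O(T^{-0.51}).$$
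For $u$ in the active span with $|u|\le\sqrt d\,T^{-1/5}$, Taylor's theorem gives
$$f(x_0+u)=f(x_0)+\sum_{i\text{ active}}\big(s_iu_i-\tfrac12\lambda_iu_i^2\big)+O(T^{-3/5}).$$
Since $|s_i/\lambda_i|\le CT^{-0.21}$, clipping does not increase the distance to $s_i/\lambda_i$. Comparing $\hat x$ with $z'$ gives
$$\Delta(\hat x)\le\sum_{i\text{ active}}\frac{(\hat s_i-s_i)^2}{2\lambda_i}+O(T^{-0.51}).$$
The estimate $\hat s_i$ has variance $\sigma^2/(2n_ih^2)$ and bias $O(h^2)$. Each summand thus has expectation at most $\sigma/(2\sqrt T)+O(h^4/\kappa)$, and $h^4/\kappa=o(T^{-1/2})$.

There are at most $d$ active directions, so $R_T(f)\le(d+o(1))\sigma\sqrt T$. □

### D.3 Lower Bounds in Theorem 4.2

Let $\mathcal P$ consist of the functions of norm less than $B$ that have a unique maximizer, lying in the interior, with negative definite Hessian. This set is open in $\mathcal H$. It is nonempty by Lemma E.3 and scaling. Fix $f_0\in\mathcal P$ with maximizer $z$ and Hessian $-H$. Let $\Delta=f_0^*-f_0$ and $\eta\in(0,1)$.

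**A local model.** There are $\phi_0\in\mathcal H$ and $\phi\in\mathcal H^d$ with
$$\phi_0(z)=1,\quad\nabla\phi_0(z)=0,\quad\phi(z)=0,\quad D\phi(z)=H^{1/2},$$
$$\phi_0\ge1-\eta\ \text{ on }\mathcal X,\qquad\Delta>\tfrac{1-\eta}2|\phi|^2\ \text{ on }\mathcal X\setminus\{z\}. \tag{8}$$
To obtain them, apply Lemma E.3 to the constant 1 and to $\psi(x)H^{1/2}(x-z)$. Here $0\le\psi\le1$ is a smooth cutoff that equals 1 near $z$ and is supported where $\Delta\ge\frac{1-\eta/2}2|H^{1/2}(x-z)|^2$. The approximation error is at most an arbitrarily small multiple of $|x-z|^2$, while $\Delta\ge c|x-z|^2$. This gives (8).

For $\theta=(\theta_0,b)\in\mathbb R^{1+d}$, set $f_\theta=f_0+\theta_0\phi_0+b\cdot\phi$ and $E(x)=|\phi(x)-b\phi_0(x)|$. We claim that, for small $|\theta|$ and all $x\in\mathcal X$,
$$f_\theta^*-f_\theta(x)\ge\tfrac{1-\eta}2E(x)^2-C|\theta|^3. \tag{9}$$
Evaluating at $z+H^{-1/2}b$ gives $f_\theta^*\ge f_0^*+\theta_0+|b|^2/2-C|\theta|^3$. Taylor expansion at $z$ then gives
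$$f_\theta^*-f_\theta(x)\ge\tfrac12E(x)^2-C(|x-z|^3+|\theta|^3).$$
Near $z$, we have $|x-z|\le C(E+|\theta|)$ and $E\le C(|x-z|+|\theta|)$. This proves (9) on a small fixed neighborhood of $z$. Outside it, (9) follows from the strict inequality in (8) and compactness.

**Cumulative regret.** Draw $\theta\sim\mathcal N(0,T^{-2/5}I)$, and put $\lambda=\sigma^2T^{2/5}$. Define
$$N=\lambda+\sum_t\phi_0(x_t)^2,\qquad s=\sum_t\phi_0(x_t)\phi(x_t),\qquad J=\sum_t\phi(x_t)\phi(x_t)^\top.$$
The model is linear and Gaussian. The posterior covariance of $b$ is therefore
$$\Sigma=\sigma^2(J+\lambda I-ss^\top/N)^{-1}.$$
Completing the square gives
$$\sum_tE(x_t)^2+\lambda|b|^2=\sigma^2\operatorname{tr}\Sigma^{-1}-d\lambda+N|b-s/N|^2.$$
Given the data, the last term has expectation at least $N\operatorname{tr}\Sigma$. The arithmetic–geometric mean inequality, applied to each eigenvalue, gives
$$\sigma^2\operatorname{tr}\Sigma^{-1}+N\operatorname{tr}\Sigma\ge2d\sigma\sqrt N\ge2(1-\eta)d\sigma\sqrt T.$$
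Thus $\mathbb E\sum_tE(x_t)^2\ge2(1-\eta)d\sigma\sqrt T-O(T^{2/5})$. By Gaussian tails, the event $|\theta|>T^{-0.19}$ contributes $o(1)$ to this expectation. Now (9) gives
$$\sup_{|\theta|\le T^{-0.19}}R_T(f_\theta)\ge(1-\eta)^2d\sigma\sqrt T-O(T^{0.43}).$$
These functions converge to $f_0$ in $\mathcal H$, and $\eta$ is arbitrary. Both parts of Lemma 3.3 therefore apply with $\rho_T^*=d\sigma\sqrt T$.

**Simple regret.** Draw $\theta\sim\mathcal N(0,T^{-1}I)$ instead. The posterior covariance of $b$ is at least $cI/T$, so $\mathbb E\,E(\hat x_T)^2\ge c/T$. The event $|\theta|>T^{-0.4}$ contributes $o(1/T)$. By (9),
$$\sup_{|\theta|\le T^{-0.4}}r_T(f_\theta)\ge c'/T$$
for large $T$. Apply Lemma 3.3(1). □

### D.4 Proof of Corollary 4.3

We use the bandlimited construction of Scarlett et al. (2017). Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and Fourier support in the unit ball. For $z_i\in\mathcal X\cap\Lambda_T^{-1}\mathbb Z^d$, let $\phi_i(x)=\psi(\Lambda_T(x-z_i))$. Then $\sum_i|\phi_i|\le C$ and $\|\phi_i\|^2\le CT\Lambda_T^{-d}$. Lemma 3.2, with $f_0=0$ and $\epsilon=c\sqrt{\Lambda_T^d/T}$, gives $R_T^*=\Omega(\sqrt{T\Lambda_T^d})$.

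For type (P), this matches the uniform upper bound in Appendix D.1. For type (I), both $\Lambda_T$ and $\Lambda_Tw_T\ge2a(\Lambda_T)$ tend to infinity, so $R_T^*/\rho_T^*\to\infty$.

For type (E), fix $K\ge8$. Approximating $K$ disjoint smooth bumps by Lemma E.3 gives functions as in Lemma 3.2 with $C_0=2$. Hence $\liminf_T R_T^*/\sqrt T\ge\sigma\sqrt K/16$, and $K$ is arbitrary. □

## E HELPER MATHEMATICAL LEMMAS

**Proof of Lemma 3.2.** Let $\mathbb P_i$ be the law of the interaction under $f_0+\epsilon\phi_i$, and $\mathbb P_0$ its law under $f_0$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\epsilon^2C_0^2/(2\sigma^2)$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb E_i|\phi_i(\hat x_T)|\le\frac{C_0}K+\frac{C_0^2\epsilon}{2\sigma}\sqrt{\frac TK}\le\frac12.$$
Under $\mathbb P_i$, the regret of $\hat x_T$ is at least $\epsilon(1-|\phi_i(\hat x_T)|)$. □

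**Proof of Lemma 3.3.** The interaction laws under $f$ and $f'$ differ in total variation by at most $\sqrt T\|f-f'\|_\infty/(2\sigma)$. Hence $R_T$ and $r_T$ are continuous on the complete metric space $\overline{\mathcal P}\subset\mathcal B$.

For part 1, the closed sets $\{R_T\le m\rho_T\text{ for all }T\ge m\}$, $m\in\mathbb N$, cover $\overline{\mathcal P}$. By Baire's theorem, one contains a relative ball of some radius $\delta$ about some $f_0\in\mathcal P$. Then $m\liminf_T\rho_T/\rho_T^*\ge L(f_0,\delta)>0$.

For part 2, the closed sets $\{R_T\le(1-1/m)\rho_T^*\text{ for all }T\ge m\}$ have empty relative interior. By Baire's theorem, some function lies outside all of them. □

**Lemma E.1 (Komatsu, 1979; Bierstone & Milman, 2004, Section 4).** *Suppose $M_j/j!$ is log-convex and $M_{j+1}\le C^{j+1}M_j$. Then $C\{M\}$ is a ring that contains the analytic functions and is closed under differentiation and composition. If $G$ is of class $C\{M\}$ and $\partial_uG$ is invertible at a zero of $G$, then the local solution $u(v)$ of $G(u,v)=0$ is of class $C\{M\}$.*

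**Lemma E.2 (Landau–Kolmogorov Inequality on the Cube).** *For integers $0\le j<s$,*
$$\|h\|_{C^j(\mathcal X)}\le C_{d,s}\,\|h\|_\infty^{1-j/s}\,\|h\|_{W^{s,\infty}(\mathcal X)}^{j/s}.$$

**Lemma E.3 (Density).** *For types (I) and (E), every smooth function on $\mathbb R^d$ can be approximated in $C^2(\mathcal X)$ by elements of $\mathcal H$ that have the same value and gradient at a prescribed point of $\mathcal X$.*

*Proof.* Let $L$ be a continuous linear functional on $C^2(\mathcal X)$ that annihilates $\mathcal H$. The function $\Phi(\xi)=L(e^{i\xi\cdot x})$ is entire and grows at most quadratically on $\mathbb R^d$. The function with Fourier transform $\hat k\,\overline\Phi$ therefore lies in $\mathcal H$, and applying $L$ to it gives $\int\hat k|\Phi|^2=0$.

Thus $\Phi$ vanishes on a set of positive measure, and hence everywhere. So $L$ is zero as a compactly supported distribution, and the Hahn–Banach theorem gives the approximation. In particular, elements of $\mathcal H$ realize every value and gradient at the prescribed point. A small correction from a fixed finite-dimensional subspace then enforces these constraints. □
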